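\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{con}{Condition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Lip}{\operatorname{Lip}}
\numberwithin{equation}{section}
\allowdisplaybreaks
\begin{document}

\title{The optimal growth exponent for the time derivative of the value function in finite horizon risk-sensitive continuous-time Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Under drift conditions with a weight function $V$, Guo, Liu and Zhang bounded the time derivative of the value function of a risk-sensitive continuous-time Markov decision process on $[0,T]$ by a multiple of $V^2$. We find the optimal exponent under their conditions, when the action sets do not depend on time and the rates have $C^\alpha$ norm $O(V)$ in time. On the whole horizon it is $\max\{\frac32-\frac\alpha4,\,1+\frac1{2+2T}\}$. For bounded costs, the worst-case order on compact subintervals of $(0,T)$ is $V^{2/(2+\alpha)}$ if $\alpha<2$, $V^{1/2}(\ln V)^{1/4}$ if $\alpha=2$, and $V^{1/2}$ if $\alpha>2$. For costs that grow logarithmically in $V$ we also determine this interior order, except for a logarithmic factor at one critical parameter value.

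\section{Introduction}

Risk-sensitive CTMDPs (continuous-time Markov decision processes) on a finite horizon were treated in \cite{GS} for bounded rates, and in \cite{Wei} for unbounded transition rates. Guo, Liu and Zhang \cite{GLZ} allowed unbounded costs of either sign as well. In the spirit of the risk-neutral paper \cite{GHH}, they work with functions that are dominated by a weight $V$, and whose time derivatives are dominated by a second weight $V_1$ of order at least $V^2$. Their proof bounds the derivative of the value function $\varphi$ by a multiple of $V^2$. The same relation between the two weights appears in later extensions to games on Borel spaces and to piecewise deterministic processes, see \cite{Golui,ZGX}. For nonnegative costs, \cite{GZ} obtains the optimality equation without weight functions, and correspondingly without a weighted bound on $\varphi'$.

The exponent $2$ comes from estimating the optimality equation term by term, which costs a full factor $V$, the order of the jump rate. This paper determines how much of that loss is real. We keep the conditions of \cite{GLZ}, take the action sets independent of time, and assume that the transition and cost rates have $C^\alpha$ norm $O(V)$ as functions of time. Time-homogeneous models satisfy the last assumption for every $\alpha$. Let the costs be at most $\kappa\ln V+O(1)$ in absolute value, where $0\le\kappa\le\frac1{2+2T}$. The two ends of this range are the bounded costs of \cite{Wei} and the growth allowed in \cite{GLZ}. Put $\theta_0=\kappa(1+T-t_0)$. We show that the worst-case order of $\varphi'$ on $[t_0,t_1]\subset(0,T)$ is
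\[
\begin{array}{ll}
V^{1+\theta_0-\alpha(1-\theta_0)/2}&\text{if }0<\alpha<2\theta_0/(1-\theta_0),\\[2pt]
V^{\theta_0+2/(2+\alpha)}&\text{if }2\theta_0/(1-\theta_0)<\alpha<2,\\[2pt]
V^{\theta_0+1/2}(\ln V)^{1/4}&\text{if }\alpha=2,\\[2pt]
V^{\theta_0+1/2}&\text{if }\alpha>2.
\end{array}
\]
At $\alpha=2\theta_0/(1-\theta_0)$ we only prove that the order lies between $V$ and $V\ln V$. For $\kappa=\frac1{2+2T}$ we deduce that the least exponent valid on all of $[0,T]$ is $\max\{\frac32-\frac\alpha4,1+\kappa\}$. The lower bounds are attained by unions of finite uncontrolled chains. Thus, in the worst case, control does not increase the exponent, although an optimal policy is in general discontinuous in time.

The exponent $1/2$ has precedents in homogeneous problems. These include the Baillon--Bruck estimate for evolution equations driven by a nonexpansive map \cite{BB}, extended to equations with a forcing term in \cite{BCP}, and the kinetic uncertainty relation for uncontrolled jump processes \cite{DB}, which is proved by rescaling all the rates. To our knowledge, the first three lines above are new even without control. Our upper bound goes through semiconcavity in time. The idea of proving semiconcavity by a time change is from \cite{BCQ} for diffusions, and was used in \cite{Jing} for jumps with a finite L\'evy measure. We combine it with a three-point variant of the Hellinger estimates for the variation distance, see \cite[Chapter V]{JS}, and with an $\ell^1$-valued variant of Glaeser's inequality \cite{Gl}.

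Section \ref{sec:model} introduces the model, and Section \ref{sec:pre} gives the conditions and the auxiliary lemmas. The upper bound is proved in Section \ref{sec:up}, and the matching examples are constructed in Section \ref{sec:low}. Section \ref{sec:end} concludes.

\section{Model description}\label{sec:model}

\textbf{Notation:} We write $\|\cdot\|$ for the $\ell^1$ norm over a countable index set, and $\ell^1_+$ for the cone of nonnegative summable vectors. Let $\alpha>0$ and $k=\lceil\alpha\rceil-1$. For a $k$ times continuously differentiable map $x$ from $[0,T]$ to $\ell^1$ or $\mathbb R$, put
\[
\|x\|_\alpha:=\sum_{l=0}^k\sup_t\|x^{(l)}(t)\|+\sup_{t\ne u}\frac{\|x^{(k)}(t)-x^{(k)}(u)\|}{|t-u|^{\alpha-k}} .
\]
So $\alpha=1$ means Lipschitz, and $\alpha=2$ means a Lipschitz derivative. The relation $\asymp$ says that a ratio is bounded away from $0$ and $\infty$.

We use the model of \cite{GLZ} with time-independent action sets. The state space $S$ is countable, and the actions available at $i\in S$ form a nonempty compact subset $A(i)$ of a Borel space $A$. The transition rates $q(j|t,i,a)$ are measurable, nonnegative for $j\neq i$, and sum to zero over $j\in S$. The cost rate $c(t,i,a)$ is measurable, and $g(i)$ is the terminal cost. A policy $\pi$ is a predictable process of probability measures $\pi_u$ on $A(\xi_{u-})$. Under it, the state process $\xi$ jumps to $j\ne\xi_{u-}$ with intensity $\int_A q(j|u,\xi_{u-},a)\pi_u(da)$. The value function is
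\[
\varphi(t,i):=\inf_\pi\mathbb E^\pi_{t,i}\left[\exp\left(\int_t^T\!\!\int_A c(u,\xi_u,a)\pi_u(da)\,du+g(\xi_T)\right)\right],
\]
where the process starts from $i$ at time $t$. The optimality equation is
\begin{equation}\label{OE}
\varphi(t,i)=e^{g(i)}+\int_t^TH(u,i)\,du,\qquad
H(u,i):=\inf_{a\in A(i)}\sum_{j\in S}b(j|u,i,a)\varphi(u,j),
\end{equation}
where $b(j|u,i,a):=q(j|u,i,a)+c(u,i,a){\bf 1}_{\{j=i\}}$.

For weights $W,W_1$ on $S$, the class $C^1_{W,W_1}$ consists of the functions on $[0,T]\times S$ that are absolutely continuous in time, are bounded by a multiple of $W$, and have a time derivative bounded almost everywhere by a multiple of $W_1$. We study the growth in $i$ of
\[
\Lip_{[t_0,t_1]}(i):=\sup_{t_0\le t<u\le t_1}\frac{|\varphi(u,i)-\varphi(t,i)|}{u-t}.
\]

\section{Preliminaries}\label{sec:pre}

\begin{con}\label{C1}
There are $V:S\to[1,\infty)$ and constants $\rho>0$, $M>1$, $\kappa\in[0,\frac1{2+2T}]$ such that, for all $t\in[0,T]$, $i\in S$ and $a\in A(i)$,
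\begin{itemize}
\item[(a)] $\sum_jq(j|t,i,a)V(j)\le\rho V(i)$ and $-q(i|t,i,a)\le MV(i)$;
\item[(b)] $|c(t,i,a)|\le M+\kappa\ln V(i)$ and $|g(i)|\le M+\kappa\ln V(i)$.
\end{itemize}
\end{con}

\begin{con}\label{C2}
\begin{itemize}
\item[(a)] For some $V_1:S\to[1,\infty)$ and $\rho_1,M_1>0$, we have $V^2\le M_1V_1$ and $\sum_jq(j|t,i,a)V_1^2(j)\le\rho_1V_1^2(i)$ for all $t,i,a$.
\item[(b)] As functions of $a\in A(i)$, $q(j|t,i,a)$ and $\sum_jq(j|t,i,a)V(j)$ are continuous, and $c(t,i,a)$ is lower semicontinuous.
\end{itemize}
\end{con}

For $\kappa=\frac1{2+2T}$ these are Conditions 3.1, 3.2 and 4.1 of \cite{GLZ}, up to the value of $M$. Condition \ref{C2} is used only to quote the next result, and none of our constants depends on it.

\begin{prop}[{\cite[Theorem 4.1 and its proof]{GLZ}}]\label{P:GLZ}
Under Conditions \ref{C1} and \ref{C2}, the following hold.
\begin{itemize}
\item[(a)] The value function is the unique solution of \eqref{OE} in $C^1_{V,V_1}$. Some measurable selector $f(u,i)\in A(i)$ attains the infimum in \eqref{OE} for all $i$ and almost all $u$.
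\item[(b)] Let $\varphi_n$ be the value function obtained after multiplying $q(\cdot|t,i,a)$, $c(t,i,a)$ and $g(i)$ by ${\bf 1}_{\{V(i)\le n\}}$. Then a subsequence of $\{\varphi_n\}$ converges pointwise to $\varphi$.
\end{itemize}
\end{prop}

A model is called \emph{bounded} if $q$, $c$ and $g$ are bounded. We extend a bounded model to the time interval $[-1,T]$ by giving $q$ and $c$ their values at time $0$ when $t<0$. Part (a), applied with constant weights, shows that the value function is bounded and satisfies \eqref{OE} on $[-1,T]$, and that a selector $f$ exists there. Put
\[
\theta(t):=\kappa(1+T-t),
\]
so that $\theta\le\frac12$ on $[0,T]$ and $\theta\le1$ on $[-1,T]$.

\begin{lem}\label{L:basic}
Under Conditions \ref{C1} and \ref{C2}, there is $C=C(T,\rho,M)$ such that
\[
0\le\varphi(t,i)\le CV(i)^{\theta(t)},\qquad |H(t,i)|\le CV(i)^{1+\theta(t)}
\]
for $t\in[0,T]$ and $i\in S$. For a bounded model this holds for all $t\in[-1,T]$.
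\end{lem}

\begin{proof}
The drift inequality gives $\mathbb E^\pi_{t,i}V(\xi_u)\le e^{\rho(u-t)}V(i)$, see \cite[Lemma 3.1]{GLZ}. Let
\[
Z=\frac{1}{1+T-t}\left(\int_t^TV(\xi_u)du+V(\xi_T)\right).
\]
By concavity of the logarithm, the exponential of the total cost is at most $CZ^{\theta(t)}$. Since $\theta(t)\le1$, Jensen's inequality gives the first bound. By Condition \ref{C1},
\begin{equation}\label{bsum}
\sum_j|b(j|t,i,a)|\le CV(i),\qquad\sum_j|b(j|t,i,a)|V(j)\le CV(i)^2 .
\end{equation}
The second bound follows from the first and H\"older's inequality.
\end{proof}

This elementary lemma already replaces the exponent $2$ by $3/2$. Corollary \ref{Cor} shows that $3/2$ is optimal under Conditions \ref{C1} and \ref{C2} alone. To go further we use regularity in time.

\begin{con}\label{C3}
For a given $\alpha>0$ there is $L<\infty$ such that, for all $i\in S$ and $a\in A(i)$, the maps $t\mapsto q(\cdot|t,i,a)\in\ell^1(S)$ and $t\mapsto c(t,i,a)$ have $\|\cdot\|_\alpha$ norm at most $LV(i)$.
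\end{con}

If this condition holds for $\alpha$, then it holds for all smaller positive exponents, with another $L$. For $0<h\le\frac14$ and $u\le T$, put
\[
\sigma(h):=\begin{cases}h^\alpha,&\alpha<2,\\ h^2\ln(1/h),&\alpha=2,\\ h^2,&\alpha>2,\end{cases}
\qquad d(u):=\min\{\max\{u,0\},\,T-u\}.
\]
For $x^+,x^0,x^-\in\ell^1_+$, put
\[
D(x^+,x^0,x^-):=\sum_j\Big(\sqrt{x^+_j}-\sqrt{x^-_j}\Big)^2+\|x^++x^--2x^0\|.
\]
The next lemma is the $\ell^1$-valued inequality of Glaeser type. The logarithm at $\alpha=2$ does not occur for scalar functions.

\begin{lem}\label{L:Gl}
Let $0<\alpha\le3$, and let $x:[0,T]\to\ell^1_+$ satisfy $\|x\|_\alpha<\infty$. Set $x(u)=x(0)$ for $u<0$. If $0<h\le\frac14$, $0\le y\le h$ and $u+y\le T$, then
\[
D\big(x(u+y),x(u),x(u-y)\big)\le C(\alpha,T)\,\|x\|_\alpha\left(\sigma(h)+\frac{h^2}{h+d(u)}\right).
\]
\end{lem}

\begin{proof}
By homogeneity, assume $\|x\|_\alpha=1$, and write $d=d(u)$. The left side is at most $4h^{\min\{\alpha,1\}}$, because $(\sqrt v-\sqrt w)^2\le|v-w|$. This settles the cases $\alpha\le1$ and $d\le h$.

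Let $\alpha>1$ and $d>h$. Put $p=x(u)$ and $v=x'(u)$. Put $z=x''(u)$ if $\alpha>2$, and $z=0$ otherwise. Taylor's formula gives
\begin{equation}\label{Taylor}
x(u+r)=p+rv+\tfrac12r^2z+R(r),\qquad\|R(r)\|\le|r|^\alpha,\qquad |r|\le d .
\end{equation}
Hence $w^\pm:=x(u\pm y)-p\mp yv$ satisfies $\|w^\pm\|\le2\sigma(h)$. This bounds the second term of $D$.

For the first term, put $m_j=\min\{h|v_j|,h^2v_j^2/p_j\}$. If $p_j=0$, then $v_j=0$ by nonnegativity, and we take $m_j=0$. The quantity $(\sqrt{x_j(u\pm y)}-\sqrt{p_j})^2$ is at most $|x_j(u\pm y)-p_j|$, and also at most $|x_j(u\pm y)-p_j|^2/p_j$ if $p_j>0$. Separating the cases $|w_j^\pm|\ge h|v_j|$ and $|w_j^\pm|<h|v_j|$, we obtain
\[
\Big(\sqrt{x_j(u\pm y)}-\sqrt{p_j}\Big)^2\le2|w^\pm_j|+4m_j .
\]
It remains to estimate $\sum_jm_j$.

Let $\mathcal J=\{j:v_j^2>8p_j|z_j|\}$. The indices outside $\mathcal J$ contribute at most $8h^2\|z\|\le8h^2$. For $j\in\mathcal J$, put $l_j=2p_j/|v_j|>0$. If $r/2<l_j\le r\le d$, then
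\[
p_j\le\tfrac12r|v_j|,\qquad\tfrac12r^2|z_j|\le rl_j|z_j|\le\tfrac14r|v_j|.
\]
Since $x_j(u\pm r)\ge0$, \eqref{Taylor} then forces $\frac14r|v_j|\le|R_j(r)|+|R_j(-r)|$. So the sum of $|v_j|$ over these $j$ is at most $8r^{\alpha-1}$. Adding these bounds for $r,r/2,r/4,\dots$ gives
\[
B(r):=\sum_{j\in\mathcal J:\,l_j\le r}|v_j|\le Cr^{\alpha-1},\qquad r\le d.
\]
Also $B(r)\le1$ for all $r$. As $m_j\le2h^2|v_j|/\max\{h,l_j\}$, we conclude that
\[
\sum_{j\in\mathcal J}m_j\le2h^2\int_h^\infty\frac{B(r)}{r^2}\,dr\le Ch^2\int_h^Tr^{\alpha-3}dr+\frac{2h^2}d\le C\sigma(h)+\frac{4h^2}{h+d}.\qedhere
\]
\end{proof}

\begin{lem}\label{L:three}
For $\epsilon\in\{-1,0,1\}$, let $P_\epsilon$ be the law of a Markov jump process on a countable set over $[t,t+s]$, with a common initial state and bounded measurable total jump rates. Let $r_\epsilon(u,j)\in\ell^1_+$ be its vector of jump rates out of $j$ at time $u$, and let $\bar P=\frac12(P_1+P_{-1})$. Then the positive part $(\bar P-P_0)^+$ has mass at most
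\[
\frac12\,E_0\int_t^{t+s}D\big(r_1(u,\xi_u),r_0(u,\xi_u),r_{-1}(u,\xi_u)\big)\,du .
\]
\end{lem}

\begin{proof}
Define, coordinatewise,
\[
\underline r=\min\{\sqrt{r_1r_{-1}},\,r_0\},\qquad\overline r=\max\{\tfrac12(r_1+r_{-1}),\,r_0\}.
\]
Describe a path by its jump times $u_l$ and successive states $j_l$. With respect to Lebesgue measure in the times and counting measure in the states, $P_\epsilon$ has the density
\[
p_\epsilon=\prod_lr_\epsilon(u_l,j_{l-1})_{j_l}\,\exp\Big(-\int_t^{t+s}\|r_\epsilon(u,\xi_u)\|\,du\Big).
\]
Define $\underline p$ by the same formula, with $\underline r$ in the product and $\overline r$ in the exponent. Then $\underline p\le p_0$ and $\underline p\le\sqrt{p_1p_{-1}}\le\frac12(p_1+p_{-1})$. So the mass in question is at most $1-\int\underline p=E_0[1-\underline p/p_0]$. All factors of $\underline p/p_0$ lie in $[0,1]$, and therefore, $P_0$-almost surely,
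\[
1-\frac{\underline p}{p_0}\le\sum_l\left(1-\frac{\underline r(u_l,j_{l-1})_{j_l}}{r_0(u_l,j_{l-1})_{j_l}}\right)+\int_t^{t+s}\|(\overline r-r_0)(u,\xi_u)\|\,du .
\]
By the compensation formula, the right side has expectation $E_0\int_t^{t+s}\|(\overline r-\underline r)(u,\xi_u)\|du$. Finally, $\overline r-\underline r\le\frac12(\sqrt{r_1}-\sqrt{r_{-1}})^2+\frac12|r_1+r_{-1}-2r_0|$ in each coordinate.
\end{proof}

\section{Upper bound}\label{sec:up}

Fix
\begin{equation}\label{times}
0\le t_0<t_1<T,\qquad\text{with }t_0>0\text{ if }\alpha\ge2.
\end{equation}
Put $\theta_0:=\theta(t_0)$, $\delta:=\min\{T-t_1,1\}$ and $\beta:=\max\{\frac2{2+\alpha},\frac12\}$. Note that $\theta_0+\beta<1$ when $\alpha\ge2$. For $v\ge1$, define
\[
\Gamma(v):=\begin{cases}
v^{2-(1-\theta_0)/\beta},&\theta_0+\beta>1,\\
v^{\theta_0+\beta},&\theta_0+\beta\le1,\ \alpha\ne2,\\
v^{\theta_0+1/2}(1+\ln v)^{1/4},&\alpha=2.
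\end{cases}
\]
In this section, $C$ denotes constants depending only on $T,\rho,M,\kappa,\alpha,L$ and $t_0$. In particular, they do not depend on $t_1$. In the proofs we may assume $\alpha\le3$.

Put $\omega(h):=h\sqrt{\sigma(h)}\ge h^2$. This equals $h^{1/\beta}$, multiplied by $\sqrt{\ln(1/h)}$ if $\alpha=2$. Choose $h_0=h_0(\alpha,t_0)\in(0,\frac14]$ such that $\sigma\le\frac14$ on $(0,h_0]$, and such that $h_0\le t_0/2$ if $\alpha\ge2$. The main step is the following semiconcavity estimate.

\begin{prop}\label{P:semi}
Consider a bounded model satisfying Conditions \ref{C1}, \ref{C2} and \ref{C3}. For $0<h\le h_0\delta$, $t\in[t_0-h,t_1+h]$ and $i\in S$,
\[
\varphi(t+h,i)+\varphi(t-h,i)-2\varphi(t,i)\le C\delta^{-1}V(i)\,\omega(h)^{1-\theta_0}.
\]
\end{prop}

\begin{proof}
Put $s=\min\{h/\sqrt{\sigma(h)},\delta/2\}$ and $\lambda=h/s$. Then $\lambda\le\frac12$ and $t+s\le T-\delta/4$. For $\epsilon\in\{-1,0,1\}$ and $u\in[t,t+s]$, define
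\[
\tau_\epsilon(u)=u+\epsilon\lambda(t+s-u),\qquad\varphi_\epsilon(u,j)=\varphi(\tau_\epsilon(u),j).
\]
Thus $\tau_\epsilon(t)=t+\epsilon h$ and $\tau_\epsilon(t+s)=t+s$. Let $f$ be the selector of Proposition \ref{P:GLZ}. By \eqref{OE}, for almost all $u$,
\begin{equation}\label{sub}
\varphi_\epsilon'(u,j)+(1-\epsilon\lambda)\sum_kb(k|\tau_\epsilon(u),j,f(u,j))\,\varphi_\epsilon(u,k)\ge0,
\end{equation}
with equality when $\epsilon=0$. All three relations use the same action $f(u,j)$, so no regularity of $f$ will be needed.

We first express the three quantities in the statement through one functional. Let $\bar c(j)=\sup_{w,a}|c(w,j,a)|$, and add two absorbing states $\partial_1,\partial_2$. For $j\in S$ and $a\in A(j)$, let $x_{j,a}(w)\in\ell^1_+$ have the coordinates $q(k|w,j,a)$ at $k\in S\setminus\{j\}$ and $\bar c(j)-c(w,j,a)$ at $\partial_1$. Then $\|x_{j,a}\|_\alpha\le CV(j)$. Let $P_\epsilon$ be the law of the process started from $i$ at time $t$, whose rate vector $r_\epsilon(u,j)$ out of $j\in S$ is
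\[
(1-\epsilon\lambda)\,x_{j,f(u,j)}(\tau_\epsilon(u))\ \text{ on }(S\setminus\{j\})\cup\{\partial_1\},\qquad 1+(1+\epsilon)\lambda\bar c(j)\ \text{ at }\partial_2 .
\]
Put $W(j)=1+(1+\lambda)\bar c(j)$. At $\partial_1$ and $\partial_2$ set $\varphi=0$, $W=0$ and $V=1$. Subtracting from $W(j)$ the total rate from $j$ to $\{\partial_1,\partial_2\}$ leaves $(1-\epsilon\lambda)c(\tau_\epsilon(u),j,f(u,j))$. Hence \eqref{sub} says that the bounded process $\exp(\int_t^uW(\xi_w)dw)\varphi_\epsilon(u,\xi_u)$ is a $P_\epsilon$-submartingale, and a martingale when $\epsilon=0$. Consequently,
\begin{equation}\label{FK}
\varphi(t\pm h,i)\le E_{\pm1}F,\qquad\varphi(t,i)=E_0F,\qquad F:=e^{\int_t^{t+s}W(\xi_u)du}\varphi(t+s,\xi_{t+s}).
\end{equation}

Next we bound $F$. Consider the weighted average
\[
Z=\frac{(1+\lambda)\int_t^{t+s}V(\xi_u)du+(1+T-t-s)V(\xi_{t+s})}{1+T-t+h}\ge1 .
\]
By Condition \ref{C1}(b), Lemma \ref{L:basic} and concavity of the logarithm,
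\[
F\le CZ^{\theta(t-h)}\le CZ^{\vartheta},\qquad\vartheta:=\theta_0+2\kappa h\le\tfrac34 .
\]
Each of the three processes satisfies the drift inequality for $V$ with constant $2\rho$. So $E_\epsilon V(\xi_u)\le CV(i)$ and $E_\epsilon Z\le CV(i)$. Let $m$ be the mass of $(\bar P-P_0)^+$, a measure dominated by $\bar P=\frac12(P_1+P_{-1})$. Then \eqref{FK} and H\"older's inequality give
\begin{equation}\label{Holder}
\varphi(t+h,i)+\varphi(t-h,i)-2\varphi(t,i)\le2\int F\,d(\bar P-P_0)^+\le CV(i)^\vartheta m^{1-\vartheta}.
\end{equation}

It remains to estimate $m$. Fix $u$ and $j\in S$, and let $x^+,x^0,x^-$ be the values of $x_{j,f(u,j)}$ at $\tau_1(u),u,\tau_{-1}(u)$. In each coordinate,
\begin{align*}
\Big(\sqrt{(1-\lambda)x^+}-\sqrt{(1+\lambda)x^-}\Big)^2&\le2\big(\sqrt{x^+}-\sqrt{x^-}\big)^2+4\lambda^2(x^++x^-),\\
\lambda|x^+-x^-|&\le\big(\sqrt{x^+}-\sqrt{x^-}\big)^2+\lambda^2(x^++x^-).
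\end{align*}
The coordinate $\partial_2$ contributes $(\sqrt{1+2\lambda\bar c(j)}-1)^2\le\lambda^2\bar c(j)^2\le C\lambda^2V(j)$ to $D$. By Lemma \ref{L:Gl}, at $(u,j)$,
\[
D(r_1,r_0,r_{-1})\le3D(x^+,x^0,x^-)+C\lambda^2V(j)\le CV(j)\left(\lambda^2+\sigma(h)+\frac{h^2}{h+d(u)}\right).
\]
Lemma \ref{L:three} now yields
\[
m\le CV(i)\left(\frac{h^2}s+s\sigma(h)+\int_t^{t+s}\frac{h^2\,du}{h+d(u)}\right).
\]
The first two terms in the bracket add up to at most $2\omega(h)+2h^2/\delta$. If $\alpha<2$, the integral is at most $h^2+2h^2\ln(1+T/h)\le C\omega(h)$, since $t\ge-h$. If $\alpha\ge2$, then $d(u)\ge\min\{t_0/2,\delta/4\}$ and $s\le\delta/2$, so the integral is at most $Ch^2$. In both cases $m\le C\delta^{-1}V(i)\omega(h)$. Insert this in \eqref{Holder}, and use $\omega(h)^{-2\kappa h}\le h^{-4\kappa h}\le C$.
\end{proof}

\begin{thm}\label{T:up}
Assume Conditions \ref{C1}, \ref{C2} and \ref{C3}, and let $t_0,t_1$ satisfy \eqref{times}. If $\theta_0+\beta\ne1$, then
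\[
\Lip_{[t_0,t_1]}(i)\le C\delta^{-2}\,\Gamma(V(i)),\qquad i\in S.
\]
If $\theta_0+\beta=1$, the same holds with the additional factor $1+\ln V(i)$.
\end{thm}

\begin{proof}
The truncated models of Proposition \ref{P:GLZ}(b) are bounded and satisfy the three conditions with the same constants. Lipschitz bounds survive pointwise limits, so we may assume that the model is bounded.

We pass from second to first differences by the usual dyadic summation. Put
\[
Q_j(t,u)=\frac{\varphi(u,j)-\varphi(t,j)}{u-t},\qquad\eta(h)=\frac{\omega(h)^{1-\theta_0}}h,\qquad\zeta=\frac{1-\theta_0}\beta .
\]
Let $t\in[t_0,t_1]$ and $t'=t+h$, and suppose that $\bar h=2^nh\le h_0\delta$ for an integer $n\ge0$. For $k=h,2h,\dots,\bar h/2$, apply Proposition \ref{P:semi} with step $k$ at the centres $t+k$ and $t'-k$. It shows that both
\[
Q_j(t,t+2k)-Q_j(t,t+k)\quad\text{and}\quad Q_j(t'-k,t')-Q_j(t'-2k,t')
\]
are at most $C\delta^{-1}V(j)\eta(k)$. Summing over $k$, the first family bounds $Q_j(t,t')$ from below in terms of $Q_j(t,t+\bar h)$. The second bounds it from above in terms of $Q_j(t'-\bar h,t')$. Estimating these two quotients by Lemma \ref{L:basic}, we get
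\begin{equation}\label{dyadic}
|Q_j(t,t+h)|\le\frac{CV(j)^{\theta_0+\kappa\bar h}}{\bar h}+C\delta^{-1}V(j)\sum_{l=1}^n\eta(2^{-l}\bar h).
\end{equation}
Fix $i\in S$ and write $v=V(i)$.

Suppose first that $\theta_0+\beta<1$, that is, $\zeta>1$. Put $G=v^{-\theta_0}\Gamma(v)\ge\sqrt v$ and $\bar h=h_0\delta/G$. Then $v^{\kappa\bar h}\le C$, and the definition of $\Gamma$ gives $\omega(h_0/G)\le C/v$. Moreover, $\eta(yk)\le Cy^{(\zeta-1)/2}\eta(k)$ for $0<y\le1$ and $0<k\le h_0$. Hence, for every $n$, the sum in \eqref{dyadic} is at most $C\eta(h_0/G)\le Cv^{\theta_0-1}G$. Letting $n\to\infty$, we obtain $|\varphi'(t,i)|\le C\delta^{-1}\Gamma(v)$ for almost all $t\in[t_0,t_1]$.

Now suppose that $\theta_0+\beta\ge1$, so that $\alpha<2$ and $0<\zeta\le1$. Put $\mu(h)=h^\zeta$ if $\zeta<1$, and $\mu(h)=h\ln(1/h)$ if $\zeta=1$. This function increases on $(0,\frac14]$. Given $h\le h_0\delta$, choose $n$ with $h_0\delta/2<\bar h\le h_0\delta$. Then \eqref{dyadic} gives
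\begin{equation}\label{modulus}
|\varphi(t+h,j)-\varphi(t,j)|\le C\delta^{-1}V(j)\mu(h),\qquad j\in S,\ t\in[t_0,t_1].
\end{equation}
Take $h=h_0\delta/v$ and $u\in[t,t+h]$. For $a\in A(i)$, write $b_j(u)=b(j|u,i,a)$. Condition \ref{C3} gives
\[
\sum_j|b_j(u)-b_j(t)|\le Cvh^{\min\{\alpha,1\}}\le Cv^{1-\alpha/2}.
\]
By Lemma \ref{L:basic}, \eqref{bsum} and H\"older's inequality,
\[
\sum_j|b_j(u)-b_j(t)|\,\varphi(u,j)\le C\big(v^{1-\alpha/2}\big)^{1-\theta_0}v^{2\theta_0}=Cv^{2-\zeta}.
\]
By \eqref{bsum} and \eqref{modulus},
\[
\sum_j|b_j(t)|\,|\varphi(u,j)-\varphi(t,j)|\le C\delta^{-1}v^2\mu(h).
\]
These bounds are uniform in $a$, so their sum bounds $|H(u,i)-H(t,i)|$. The average of $H(\cdot,i)$ over $[t,t+h]$ is $-Q_i(t,t+h)$. By \eqref{modulus}, its absolute value is at most $C\delta^{-2}v^2\mu(h)$. Since $h\le1/(4v)$, we arrive at
\[
|H(t,i)|\le Cv^{2-\zeta}+C\delta^{-2}v^2\mu\big(1/(4v)\big),\qquad t\in[t_0,t_1].
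\]
In view of \eqref{OE}, this is the assertion in both remaining cases.
\end{proof}

\begin{rem}
The bound fails for the cost of a general Markov policy, even in a homogeneous model with $\kappa=0$. Take two states with $V\equiv\Lambda$, $c=0$, $g(0)=0$ and $g(1)=\ln2$. State $1$ is absorbing, and the rate from $0$ to $1$ is the action $a\in\{0,\Lambda\}$. Use $a=\Lambda$ until a time $t^*\in(t_0,t_1)$, and $a=0$ afterwards. The cost from state $0$ at time $t\le t^*$ is $2-e^{-\Lambda(t^*-t)}$. Its slope reaches $\Lambda$ in absolute value, whereas $\Gamma(\Lambda)=\sqrt\Lambda$.
\end{rem}

\section{Sharpness result}\label{sec:low}

All models in this section have one action, and are disjoint unions of finite closed sets of states. Condition \ref{C2} is then automatic: on each of these sets, let $V_1$ be the maximum of $V^2$.

A \emph{block of level $\Lambda\ge1$} is a finite chain with total jump rates at most $\Lambda$, a distinguished state $o$, and a target set $S^+$. On a block we put
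\[
V=\Lambda,\qquad c=\kappa\ln\Lambda,\qquad g=\kappa\ln\Lambda+{\bf 1}_{S^+}\ln2 .
\]
Condition \ref{C1} holds with $\rho=1$ and $M=2$, and
\begin{equation}\label{block}
\varphi(t,o)=\Lambda^{\theta(t)}(1+p(t)),\qquad p(t):=\mathbb P_{t,o}(\xi_T\in S^+).
\end{equation}
The next block tests whether it was started early or late. It uses its number of jumps as a clock, and at each jump it records a weak signal of the difference between this clock and the true time.

\begin{example}\label{Ex}
Let $0<\alpha\le2$. Fix a smooth odd function $\psi:\mathbb R\to[-1,1]$ that equals $y$ for $|y|\le\frac12$ and is constant on $[1,\infty)$. For an integer $J\ge1$, put
\[
N=\{2^J\}\ \text{ if }\alpha<2,\qquad N=\{2,4,\dots,2^J\}\ \text{ if }\alpha=2.
\]
For $y\in\mathbb R$, define a probability distribution $\nu_y$ on the integers by
\[
\nu_y(\pm w)=\tfrac12w^{-\alpha}\big(1\pm\psi(wy)\big)\quad(w\in N),\qquad\nu_y(0)=1-\sum_{w\in N}w^{-\alpha}.
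\]
Set
\[
h=2^{-J-2},\qquad I=\sum_{w\in N}w^{2-\alpha},\qquad n=\Big\lceil\frac{64}{Ih^2}\Big\rceil,\qquad\Lambda=\frac{8\sqrt n}h .
\]
The states are the integer pairs $(k,z)$ with $0\le k\le n$ and $|z|\le k2^J$. For $1\le k\le n$, the rate from $(k-1,z)$ to $(k,z+x)$ at time $u$ is
\[
\Lambda\,\nu_{u-t_0-h-k/\Lambda}(x).
\]
The states $(n,z)$ are absorbing. We take $o=(0,0)$ and $S^+=\{(n,z):z<0\}$.
\end{example}

As $J\to\infty$ we have $I\to\infty$ and $Ih^2\to0$. Hence $\Lambda\asymp h^{-2}I^{-1/2}$ and $n/\Lambda\asymp I^{-1/2}\to0$. Since $I=(4h)^{\alpha-2}$ for $\alpha<2$ and $I=J$ for $\alpha=2$, it follows that
\begin{equation}\label{scale}
h^{-1}\asymp\Lambda^{2/(2+\alpha)}\ \text{ if }\alpha<2,\qquad h^{-1}\asymp\Lambda^{1/2}(\ln\Lambda)^{1/4}\ \text{ if }\alpha=2 .
\end{equation}
From now on, $J$ is so large that $t_0+3h+n/\Lambda<t_1$.

\begin{lem}\label{L:ex}
The blocks of Example \ref{Ex} satisfy Condition \ref{C3} with $L$ independent of $J$, and
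\[
\varphi(t_0,o)-\varphi(t_0+2h,o)\ge\tfrac34\Lambda^{\theta_0}.
\]
\end{lem}

\begin{proof}
For the first claim it suffices to bound the $C^\alpha$ norm of $y\mapsto\nu_y\in\ell^1$ on $\mathbb R$, uniformly in $J$. If $\alpha<2$, this follows by scaling, because the functions $y\mapsto w^{-\alpha}\psi(wy)$, $w\ge1$, have uniformly bounded $C^\alpha$ norms. If $\alpha=2$, then
\[
\|\partial_y\nu_y\|\le\sup|\psi'|\sum_{w\in N}w^{-1}\le\sup|\psi'|,\qquad\|\partial_y^2\nu_y\|=\sum_{w\in N}|\psi''(wy)|\le\sup|\psi''|.
\]
The last inequality holds because $\psi''(wy)\ne0$ requires $\frac12<w|y|<1$, which is true for at most one $w\in N$.

Start the chain from $o$ at time $t_0+h+\epsilon h$, where $\epsilon=\pm1$. Run it until absorption, beyond $T$ if necessary. Let $U_1<\dots<U_n$ be the jump times, let $(n,Z)$ be the final state, and put $Y_k=U_k-t_0-h-k/\Lambda$. The sojourn times are independent and exponential with parameter $\Lambda$. So $Y_k-\epsilon h$ is a sum of $k$ independent centred variables of variance $\Lambda^{-2}$. By Kolmogorov's maximal inequality, the event
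\[
\mathcal E=\Big\{\max_{k\le n}|Y_k-\epsilon h|\le h/2\Big\}
\]
has probability at least $1-4n/(\Lambda h)^2=15/16$. On $\mathcal E$ we have $U_n<T$, and also $|Y_k|\le2h$ and $\epsilon Y_k\ge h/2$ for all $k$.

Given the jump times, $Z$ is a sum of independent variables with laws $\nu_{Y_1},\dots,\nu_{Y_n}$. The law $\nu_y$ has second moment $I$. Its mean is $\sum_{w\in N}w^{1-\alpha}\psi(wy)$, which equals $Iy$ for $|y|\le2h$. Thus, on $\mathcal E$, the variable $\epsilon Z$ has conditional mean at least $nIh/2$ and conditional variance at most $nI$. By Chebyshev's inequality, the conditional probability of $\epsilon Z\le0$ is at most $4/(nIh^2)\le1/16$.

Therefore $p(t_0)\ge\frac78$ and $p(t_0+2h)\le\frac18$. The claim follows from \eqref{block}, since $\theta(t_0+2h)\le\theta_0$.
\end{proof}

\begin{thm}\label{T:low}
Let $T>0$, $\alpha>0$ and $\kappa\in[0,\frac1{2+2T}]$, and let $t_0,t_1$ satisfy \eqref{times}. There is a one-action model satisfying Conditions \ref{C1}, \ref{C2} and \ref{C3}, with states $i_J$ such that $V(i_J)\to\infty$ and
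\[
\liminf_{J\to\infty}\frac{\Lip_{[t_0,t_1]}(i_J)}{\Gamma(V(i_J))}>0 .
\]
If $\alpha>2$, the model is time-homogeneous. If $\theta_0+\beta\le1$, then $V$ is constant along trajectories, so that every positive function of $V$ satisfies the drift inequality.
\end{thm}

\begin{proof}
In each case the model is the disjoint union, over all large $J$, of the finite chains described below.

Let $\alpha>2$. Take the block on $\{0,\dots,J+1\}$ that moves from $k\le J$ to $k+1$ at rate $\Lambda=J/(T-t_0)$, with $i_J=o=0$ and $S^+=\{J+1\}$. By Stirling's formula,
\[
-p'(t_0)=\Lambda e^{-J}J^J/J!\asymp\sqrt\Lambda .
\]
Both factors in \eqref{block} are positive and nonincreasing in $t$. Hence $|\varphi'(t_0,o)|\ge\Lambda^{\theta_0}|p'(t_0)|\asymp\Gamma(\Lambda)$.

Let $\alpha\le2$ and $\theta_0+\beta\le1$. Take the block of Example \ref{Ex}, with $i_J=o$. By Lemma \ref{L:ex} and \eqref{scale},
\[
\Lip_{[t_0,t_1]}(o)\ge\frac{3\Lambda^{\theta_0}}{8h}\asymp\Gamma(\Lambda).
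\]

Finally, let $\theta_0+\beta>1$, so that $\alpha<2$. Put $v=1/h\le\Lambda$. Add to the block of Example \ref{Ex} a state $i_J$ with $V=v$ and an absorbing state with $V=1$, both with $c=g=0$. From $i_J$ the chain jumps to $o$ at rate $v^2/\Lambda$, and to the new absorbing state at rate $v-v^2/\Lambda$. These rates do not depend on time, their sum is $v$, and the drift of $V$ at $i_J$ is $v-v^2/\Lambda\le v$. So the three conditions still hold uniformly in $J$. By \eqref{OE}, $\varphi(\cdot,i_J)$ is continuously differentiable, and
\[
\frac{v^2}\Lambda\big(\varphi(t,o)-1\big)=v\big(\varphi(t,i_J)-1\big)-\varphi'(t,i_J).
\]
Subtract this identity at $t_0+2h$ from the one at $t_0$. Lemma \ref{L:ex} gives
\[
\tfrac34v^2\Lambda^{\theta_0-1}\le(2hv+2)\Lip_{[t_0,t_1]}(i_J)=4\Lip_{[t_0,t_1]}(i_J).
\]
By \eqref{scale}, $\Lambda\asymp v^{1/\beta}$, so the left side is of order $\Gamma(v)$.
\end{proof}

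We can now identify the best power of $V$ that can replace $V_1$ as the weight for $\varphi'$ in \cite[Theorem 4.1]{GLZ}.

\begin{cor}\label{Cor}
Let $\kappa=\frac1{2+2T}$, $\alpha>0$ and $\gamma\ge0$. The value function belongs to $C^1_{V^{1/2},V^\gamma}$ for every model satisfying Conditions \ref{C1}, \ref{C2} and \ref{C3} if and only if
\[
\gamma\ge\gamma^*:=\max\left\{\frac32-\frac\alpha4,\ 1+\frac1{2+2T}\right\}.
\]
If Condition \ref{C3} is dropped, the same is true with $\gamma^*=\frac32$.
\end{cor}

\begin{proof}
Lemma \ref{L:basic} gives $\varphi\le CV^{1/2}$. To bound $\varphi'$, replace $\alpha$ by $\min\{\alpha,2-4\kappa\}\in(0,2)$. This leaves $\gamma^*$ unchanged, and now $\gamma^*=\frac32-\frac\alpha4$. For $\alpha<2$, the function $\Gamma$ is a power with exponent
\[
\max\{\theta_0+\beta,\ 2-(1-\theta_0)/\beta\}.
\]
This exponent increases strictly with $\theta_0$. At $\theta_0=\theta(0)=\frac12$ we have $\theta_0+\beta>1$, and the exponent equals $\gamma^*$.

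Let $v=V(i)$ and $\tau=T/(4+4\ln v)$. On $[0,T/2]$, Theorem \ref{T:up} gives $|\varphi'(t,i)|\le Cv^{\gamma^*}$. On $[T/2,T-\tau]$ it gives $|\varphi'(t,i)|\le C(1+\ln v)^3v^{\gamma'}$ with a fixed $\gamma'<\gamma^*$, because its constant does not depend on $t_1$. On $[T-\tau,T]$, Lemma \ref{L:basic} gives $|\varphi'(t,i)|\le Cv^{1+\kappa+\kappa\tau}\le Cv^{1+\kappa}$. This proves sufficiency.

For necessity, return to the original $\alpha$. For each integer $\Lambda\ge1$, take the two-state block that jumps from $o$ to an absorbing target state at rate $\Lambda$. Then $p(t)=1-e^{-\Lambda(T-t)}$, and \eqref{block} gives $|\varphi'(T,o)|\ge\Lambda^{1+\kappa}$, with $\varphi'(\cdot,o)$ continuous. The union of these blocks shows that $\gamma\ge1+\kappa$, which is enough when $\alpha\ge2$. When $\alpha<2$, Theorem \ref{T:low} with $t_0=0$ shows in addition that $\gamma\ge\frac32-\frac\alpha4$.

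Without Condition \ref{C3}, sufficiency is Lemma \ref{L:basic}, and necessity follows by taking $\alpha$ arbitrarily small.
\end{proof}

\section{Conclusion}\label{sec:end}

For time-independent action sets, we found the optimal exponent in the derivative bound of \cite{GLZ}, as a function of the time regularity of the rates. Away from the ends of the horizon, and for $\alpha>2$, differentiation in time costs a factor $\sqrt V$ in the worst case. Rougher rates cost the larger factors given by $\Gamma$. The upper and lower bounds agree up to constants, except when $\theta_0+\beta=1$. In that case we have not decided whether the factor $1+\ln V$ in Theorem \ref{T:up} can be removed.

\end{document}
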